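# The Smoothed Size of Optimal Contingent Contracts for Display Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rui, Liu and Whinston showed that, for one realized supply, the optimal allocation of $M$ impression categories among $N$ agents splits into single-category problems once the right indicator matrix is known. A contingent contract must cover a continuum of supplies, and their theorem does not say how many matrices this takes. We bound this number under three assumptions. Relative risk aversion is at most $\eta$. Log supply is an $\ell$-Lipschitz function of $k\le N+M$ factors in $[0,1]$. The log valuation coefficients carry independent shocks with hazard rate at most $1/\sigma$, such as Gumbel shocks. Then one list, of expected length at most
$$\left(e\left\lceil \frac{5(N+M)\eta\ell}{k\sigma}\right\rceil\right)^{k},$$
gives the exact optimum in every contingency. Given the solution for one contingency, the list can be built with polynomially many single-category problems per entry. For small shocks and sufficiently many agents and categories, the bound is tight up to a factor $C^k$, with $C$ an absolute constant. Without shocks, exponentially many matrices can be needed even when only one category's supply is uncertain.

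**Keywords:** display advertising, contingent contracts, smoothed analysis

## 1 Introduction

A seller of display advertising signs contracts before knowing how many impressions will arrive. Rui, Liu and Whinston (2012), henceforth RLW, propose contingent contracts, which state what each buyer receives for every possible supply. With one category, their optimal contract is short: it cuts the supply into at most $N$ "floors."

With several categories, their main theorem (their Propositions 7–10) treats one contingency at a time. For each supply vector there is a regular indicator matrix that splits the problem into single-category problems. The matrix depends on the supply and is found by a heuristic search. To write down the contract in advance, the seller needs a list of matrices that serves *all* supplies. Solving the problem on a grid does not suffice, because a matrix may be needed only on a region that the grid misses.

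This paper strengthens their theorem from one contingency to the whole contract. Put $n=N+M$.

- **A short list exists.** Suppose that relative risk aversion is at most $\eta$, that log supply is $\ell$-Lipschitz in $k$ factors, and that the coefficients carry independent smooth shocks of scale $\sigma$. Then the expected number of matrices that are ever optimal is at most $(e\lceil 5n\eta\ell/(k\sigma)\rceil)^k$ (Proposition 4). For one factor this is linear in $N+M$, although there are $NM$ coefficients.
- **The list can be computed.** From one solved contingency, a search that uses single-category problems builds a lookup table for the whole contract. Each realized supply then requires trying at most $e^k$ matrices in expectation, whatever the size of the market (Proposition 5).
- **Shocks cannot be dispensed with, and the bound is tight.** Without shocks, a market with CARA valuations and one uncertain category can need $2^{\Omega(n)}$ matrices (Proposition 7). With small shocks and enough agents and categories, the bound is attained up to a factor $C^k$ (Proposition 8).

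The upper bound comes from a comparison with a thinned market. Any matrix that is optimal near a supply $w^0$ is nearly optimal at $w^0$. We charge such matrices to the exact optima of a market in which a few agent–category pairs are forbidden at random. The probabilities of those optima sum to one.

We do not speed up the solution of a single contingency. Operation counts refer to exact real arithmetic with a single-category solver.

Section 2 reviews related work and Section 3 sets up the model. Section 4 studies the neighborhood of one supply vector, and Section 5 the whole contract. Section 6 gives lower bounds and Section 7 concludes. Proofs are in Appendix A.

## 2 Related Literature

**Allocation for a Fixed Supply.** The model and the standardization procedure are due to RLW; see also Rui et al. (2017). For a fixed supply, the problem is a concave generalized flow. Végh (2014) approximates such flows in polynomial time, and Jiang et al. (2026) give a faster method. Strongly polynomial exact algorithms are known for linear Fisher markets (Orlin, 2010) and Arctic auctions (Garg et al., 2026). These results concern one instance at a time. We use the decomposition algorithm of Fujishige (1980) and Groenevelt (1991) as a subroutine.

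**Parametric and Smoothed Optimization.** Parametric minimum-cost flows can have exponentially many breakpoints (Zadeh, 1973). Klimm and Warode (2022) compute parametric flows with piecewise quadratic costs. Storing a solution as a table of regions is standard in explicit control (Bemporad et al., 2002).

Our input model follows the smoothed analysis of Spielman and Teng (2004). The closest result is that of Brunsch et al. (2015). For independent arc costs in $[0,1]$ with densities at most $\phi$, they show that the successive shortest path algorithm makes $O(|V||E|\phi)$ augmentations in expectation. That is a one-parameter result for linear costs without gains. Related bounds concern lasso paths (Li and Singer, 2018) and Pareto sets (Moitra and O'Donnell, 2012). We treat any number of parameters, concave valuations and unequal substitution rates. We know of no earlier smoothed bound for this problem.

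**Random Sampling.** Counting nearly optimal solutions by deleting constraints at random is the method of Clarkson and Shor (1989), applied to optimization with few violated constraints by Matoušek (1995). Exponential tails and bounded hazard rates are used to stabilize a maximizer in online learning (Kalai and Vempala, 2005; Abernethy et al., 2015). Our upper bound combines these two ideas. Our lower bounds iterate a folding map, a device familiar from Telgarsky (2016).

## 3 Model Setup

There are $N$ agents and $M$ categories. Let $\mathcal E$ be the set of pairs $im$ for which agent $i$ desires category $m$, that is, $\alpha_{im}>0$. Put $a_{im}=\log\alpha_{im}$. Every category is desired by someone, and all supplies are positive. As in RLW, each valuation $Q_i$ is continuously differentiable, strictly increasing and strictly concave on $[0,\infty)$.

We identify an indicator matrix with a subset of $\mathcal E$, viewed as a bipartite graph. Regular matrices are the forests. For $S\subseteq\mathcal E$, the constrained problem is
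$$\mathrm{CP}(S,w):\quad \max_{x\ge0}\ \sum_i Q_i(y_i)\quad\text{s.t.}\quad y_i=\sum_m\alpha_{im}x_{im},\quad \sum_i x_{im}\le w_m,\quad x_{im}=0\ \ (im\notin S).$$
RLW's problem (P) is $\mathrm{CP}(\mathcal E,w)$.

The optimal $y$ is unique by strict concavity. It determines log prices and *slacks*:
$$b_i=\log Q_i'(y_i),\qquad \pi_m=\max_{i:\,im\in S}(b_i+a_{im}),\qquad s_{im}(S,w)=\pi_m-b_i-a_{im}.\tag{1}$$
Slacks are defined for all $im\in\mathcal E$ and are nonnegative on $S$. An empty maximum is $-\infty$.

Call the coefficients *generic* if the alternating sum of the $a_{im}$ around every cycle is nonzero. We assume this throughout. It holds almost surely for independent coefficients with densities.

**Definition 1.** A matrix $D$ is *optimal at $w$* if it contains the support of the solution $x^*(w)$ of (P), and $s_{im}(\mathcal E,w)=0$ for all $im\in D$.

RLW's *standardization* treats each tree of a forest $D$ separately. It chooses exchange rates $r_m$ so that $c_i=\alpha_{im}/r_m$ is the same on all edges at agent $i$. It then divides $\sum_m r_mw_m$ units of one category among the valuations $Q_i(c_i\,\cdot)$. Finally, it recovers $x$ from the linear equations on the tree.

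The next proposition collects standard facts. Parts (a) and (d) are essentially RLW's.

**Proposition 1.**

*(a) A feasible $x$ solves $\mathrm{CP}(S,w)$ if and only if it exhausts every category occurring in $S$ and gives category $m$ only to agents maximizing $\alpha_{im}Q_i'(y_i)$ over $im\in S$.*

*(b) The edges of zero slack form a forest. The solution is unique and continuous in $w$.*

*(c) Let $B\subseteq S$. The solution of $\mathrm{CP}(B,w)$ solves $\mathrm{CP}(S,w)$ if and only if $s_{im}(B,w)\ge0$ on $S$. The two problems then have the same slacks.*

*(d) If $D$ is optimal at $w$, then $D$ is regular and standardization returns $x^*(w)$. If every agent receives something, no other regular matrix returns $x^*(w)$.*

Our main result uses three assumptions.

**A1 (Risk aversion).** $Q_i'(y)\le\theta^{\eta}Q_i'(\theta y)$ for all $i$, $y\ge0$ and $\theta\ge1$.

**A2 (Supply factors).** Supply is $w(z)$ for $z\in[0,1]^k$, where $1\le k\le n$ and
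$$\|\log w(z)-\log w(z')\|_\infty\le\ell\,\|z-z'\|_\infty$$
for some $\ell>0$.

**A3 (Shocks).** The $a_{im}$ are independent, with densities satisfying
$$\sigma f_{im}(t)\le\Pr[a_{im}>t]+1/\nu\quad\text{for all }t,\qquad \nu=\min(N,M).$$

The set $\mathcal E$, the valuations and the map $w(\cdot)$ are fixed before the coefficients are drawn. The seller then observes the coefficients. All expectations are over this draw, and the contract is exactly optimal for the realized coefficients.

Some remarks on the assumptions follow.

- For twice differentiable valuations, A1 says that $-yQ_i''(y)/Q_i'(y)\le\eta$. CARA valuations satisfy it on bounded ranges; see Corollary 2.
- A2 covers log-linear factor models. It also covers $w(z)=w^0+\sum_{j=1}^k z_jw^j$ with $w^j\ge0$ and $\sum_{j=1}^kw^j\le\ell w^0$.
- A3 is weaker than a hazard rate of at most $1/\sigma$. It holds when $a_{im}$ is an arbitrary constant plus a Gumbel, logistic, Laplace or exponential shock of scale $\sigma$.
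- The term $1/\nu$ admits other shocks. Normal shocks with standard deviation $\tau$ satisfy A3 with $\sigma=\tau/(1+\sqrt{2\log\nu})$. Any density bounded by $\phi$ satisfies it with $\sigma=1/(\phi\nu)$. So does an exponential shock of scale $\sigma$ conditioned to lie in $[0,\sigma\log(1+\nu)]$.

## 4 Optimal Matrices Near a Single Supply Vector

### 4.1 A Motivating Example

**Example 1.** Two agents have $Q_i(y)=\log(1+y)$. Agent 1 desires categories 1 and 3, agent 2 desires categories 2 and 3, and all these coefficients equal 1.

Agent 1 gets all of category 3 if $w_1\le w_2-w_3$, and agent 2 gets all of it if $w_1\ge w_2+w_3$. In between, they share it. The sharing matrix is therefore needed on an interval of length $2w_3$, which may be arbitrarily short. Perturbing the coefficients moves this interval but leaves it short.

To catch such matrices, we record the nearly optimal ones as well.

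### 4.2 Price Stability and Candidates

**Proposition 2.** *Assume A1, and fix the coefficients, $S\subseteq\mathcal E$ and $\rho\ge0$. If $w'\ge e^{-\rho}w$, then*
$$b_i(S,w')\le b_i(S,w)+\eta\rho\quad\text{for all }i.$$
*The case $\rho=0$ does not need A1. If $\|\log w-\log w'\|_\infty\le\rho$, every finite slack changes by at most $2\eta\rho$.*

**Definition 2.** A regular matrix $D$ is a *$\delta$-candidate at $w^0$* if
$$s_{im}(D,w^0)\ge-\delta\ \text{ on }\mathcal E,\qquad s_{im}(D,w^0)\le\delta\ \text{ on }D.$$

**Corollary 1.** *Assume A1. If $D$ is optimal at $w$ and $2\eta\|\log w-\log w^0\|_\infty\le\delta$, then $D$ is a $\delta$-candidate at $w^0$.*

### 4.3 Counting Candidates

The following estimate is the key step. It places no restriction on risk aversion.

**Proposition 3.** *Assume A3. For every fixed $w^0$ and $0<\delta\le\sigma/5$, the expected number of $\delta$-candidates at $w^0$ is at most $\exp(5n\delta/\sigma)$.*

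Under A1 and A3, then, at most $e$ matrices in expectation are optimal anywhere in an $M$-dimensional box of log radius $\sigma/(10n\eta)$.

## 5 Optimal Contracts for All Contingencies

### 5.1 The Size of the Contract

Set
$$\delta=\frac{k\sigma}{5n},\qquad J=\left\lceil\frac{5n\eta\ell}{k\sigma}\right\rceil.\tag{2}$$
Divide $[0,1]^k$ into $J^k$ equal closed cubes, called *cells*. Let $w_C$ be the supply at the center of cell $C$.

**Proposition 4 (Main result).** *Under A1–A3, the expected number of matrices that are optimal at $w(z)$ for at least one $z\in[0,1]^k$ is at most*
$$(eJ)^k=\left(e\left\lceil \frac{5(N+M)\eta\ell}{k\sigma}\right\rceil\right)^{k}.$$
*In every contingency, standardization with one of these matrices gives the exact optimal allocation.*

### 5.2 Computational Method

Call $(C,D)$ *admissible* if $D$ is a $\delta$-candidate at $w_C$. Two pairs are *neighbors* if either they have the same cell and their matrices differ in one entry, or they have the same matrix and their cells share a facet.

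**Algorithm 1: Optimal Contingent Contract**

Input: the market, the parameters in (2), and the support $D_0$ of the optimal allocation for one contingency $z_0$.

1. Store $(C_0,D_0)$, where $C_0$ is a cell containing $z_0$.
2. While some stored pair is unprocessed, examine each of its neighbors $(C,D)$ with $D$ regular:
   - (a) solve $\mathrm{CP}(D,w_C)$;
   - (b) store $(C,D)$ if it is admissible and not yet stored.
3. Output the matrices stored for each cell.

To execute the contract at $z$, try the matrices stored for a cell containing $z$. Keep any standardized allocation that is nonnegative and satisfies Proposition 1(a) for $S=\mathcal E$.

**Proposition 5.** *Under A1–A3, Algorithm 1 almost surely stores every pair $(C,D)$ such that $D$ is optimal at $w(z)$ for some $z\in C$. Each cell holds at most $e^k$ matrices in expectation. Each stored pair costs at most $2N(NM+2k)$ single-category problems, and polynomially many arithmetic operations and evaluations of the $Q_i'$ and of $w(\cdot)$.*

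The algorithm never computes the boundary of a region. It therefore needs no formula for the valuations beyond what the single-category solver uses.

### 5.3 CARA Valuations and Floors

For one category and CARA valuations, RLW obtain a piecewise linear contract, their equation (14). Here is its counterpart for many categories.

**Corollary 2.** *Let $Q_i(y)=V_i(1-e^{-y})$, assume A2 and A3, and fix $L>0$. On the contingencies whose optimum has $y_i\le L$ for all $i$, the optimal contract is piecewise affine in $w$. The expected number of affine formulas is at most $(e\lceil5nL\ell/(k\sigma)\rceil)^k$.*

With bounded shocks, one can choose $L$ to bound every $\sum_m\alpha_{im}w_m(z)$. The corollary then covers all contingencies.

When all supplies rise together, A1 and A2 can be dropped, at the cost of $NM$ in place of $N+M$. The proof treats one edge at a time, in the spirit of Brunsch et al. (2015).

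**Proposition 6.** *Let $w(t)$ be a fixed continuous nondecreasing path of positive supplies. Let the $a_{im}$ be independent with densities at most $\phi$, and fix $L>0$. The part of the path on which $Q_i'(y_i)\ge e^{-L}Q_i'(0)$ for all $i$ splits into intervals with one optimal matrix each. The expected number of intervals is at most $1+2NM\phi L$.*

## 6 Lower Bounds

Call a list *complete* if it contains an optimal matrix for every contingency. In the markets below every agent receives something. By Proposition 1(d), the bounds therefore apply to every list with which RLW's procedure succeeds.

**Proposition 7.** *For every $r\ge1$ and $0<w^-<w^+$, there is a market with $3r+2$ CARA agents, $2r+2$ categories and generic coefficients with the following property. One category's supply ranges over $[w^-,w^+]$, all other supplies are fixed, and every complete list has at least $2^r$ matrices.*

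The construction uses participants too small to move existing prices. A small category is priced at the maximum of its bids, while a small agent pays the minimum of the prices it faces. Together they turn a price gap into its absolute value. Each such fold doubles the number of matrices. The folds survive shocks until their amplitude is of order $\sigma$, which gives the matching bound.

**Proposition 8.** *There is an absolute constant $c_0>0$ with the following property. Put $H=\eta\ell/\sigma$, and suppose*
$$560\,\sigma\le\min(1,\eta)\,\ell,\qquad \min(N,M)\ge8k\log_2H.$$
*Then some market with at most $N$ agents and $M$ categories satisfies A1–A3, with Laplace shocks, and its shortest complete list has expected length at least $(c_0nH/k)^k$. Each factor drives the supply of a single category.*

## 7 Summary and Future Research

RLW reduce each contingency to single-category problems. Under bounded risk aversion and independent shocks, we have shown that one list of their matrices handles every contingency of a $k$-factor supply model. For fixed $k$, its expected length is polynomial in $N+M$, $\eta$, $\ell$ and $1/\sigma$. In the range of Proposition 8, the worst-case expected length is determined up to a factor $C^k$.

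Three questions remain. Our counting argument uses independence, whereas advertisers' tastes may be correlated. We do not know whether A1 can be replaced by a bound on the range of prices when $k\ge2$. Finally, the results concern the allocation of realized totals, and dispatching impressions before those totals are known is a separate problem.

## Appendix A

### Proof of Proposition 1

(a) These are the Karush–Kuhn–Tucker conditions of a concave program with linear constraints. Supplies are exhausted because $Q_i'>0$.

(b) Around a cycle of zero-slack edges, the terms $\pi_m-b_i$ cancel in the alternating sum. This contradicts genericity.

Any two solutions have the same $y$ and the same column sums, and both are supported on this forest. If their difference were nonzero, its support would have a leaf. At that leaf, $y_i$ or the column sum would differ. So the solution is unique, and it is continuous by Berge's maximum theorem.

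(c) Nonnegative slacks on $S$ mean that every category occurring in $S$ occurs in $B$, and that no edge of $S$ raises the maximum in (1). Now apply (a). Both $b$ and $\pi$ are unchanged.

(d) An optimal $D$ is a forest by (b). On one of its trees, take $r_m=e^{\pi_m}$. Then $c_i=e^{-b_i}$, so $c_iQ_i'(y_i)=1$ for all agents of the tree. The quantities $y_i/c_i=\sum_mr_mx^*_{im}$ sum to $\sum_mr_mw_m$. They therefore solve the standardized problem. By the leaf argument in (b), the tree equations recover $x^*$.

Conversely, suppose a regular $D$ returns $x^*$ and every agent receives something. Then $D$ contains the support of $x^*$, and $c_iQ_i'(y_i)$ is constant on each tree. Hence all edges of $D$ at a category have the same slack. One of them carries a positive quantity, so that slack is zero. $\square$

### Proof of Proposition 2

Write $x,y,b,\pi$ for the values at $w$, and $x',y',b',\pi'$ for those at $w'$. Suppose $t=\max_i(b_i'-b_i)>\eta\rho$, and let $I$ be the set of maximizers. For $i\in I$, A1 gives
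$$Q_i'(y_i')>e^{\eta\rho}Q_i'(y_i)\ge Q_i'(e^{-\rho}y_i),\qquad\text{so}\qquad y_i'<e^{-\rho}y_i.\tag{3}$$
For $\rho=0$, this does not use A1.

Let $K$ be the set of categories that $x$ gives, at least in part, to agents in $I$. For $m\in K$ we have $\pi_m'\ge\pi_m+t$. If $x'_{jm}>0$, then
$$\pi_m+t\le\pi_m'=b_j'+a_{jm}\le b_j+t+a_{jm}\le\pi_m+t.$$
Thus $j\in I$ and $e^{b_j}\alpha_{jm}=e^{\pi_m}$. It follows that
$$\sum_{j\in I}e^{b_j}y_j'\ \ge\ \sum_{m\in K}e^{\pi_m}w_m'\ \ge\ e^{-\rho}\sum_{m\in K}e^{\pi_m}w_m\ \ge\ e^{-\rho}\sum_{i\in I}e^{b_i}y_i.$$
This contradicts (3).

For the last statement, apply the bound in both directions. Each $b_i$, and hence each finite $\pi_m$, moves by at most $\eta\rho$. $\square$

### Proof of Corollary 1

Since $D$ contains the support of $x^*(w)$, the problems $\mathrm{CP}(D,w)$ and (P) have the same solution. By Proposition 1(c), they have the same slacks. These are nonnegative on $\mathcal E$ and zero on $D$. Apply Proposition 2 with $S=D$. $\square$

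### Proof of Proposition 3

All problems in this proof have supply $w^0$. Call a forest $B$ a *basis* if the solution of $\mathrm{CP}(B,w^0)$ has support exactly $B$. Let $\chi_B$ be the indicator of this event, and let $g^B_{im}=\pi_m-b_i$ in that problem. Then $s_{im}(B)=g^B_{im}-a_{im}$.

Both $\chi_B$ and $g^B$ depend only on the coefficients in $B$. Conditioning on those coefficients, define for $im\notin B$
$$F^B_{im}=\Pr[a_{im}\le g^B_{im}],\qquad G^B_{im}=\Pr[\,|a_{im}-g^B_{im}|\le\delta\,].$$
Both are zero if $g^B_{im}=-\infty$. Below, sums run over forests $B$ and products over $im\in\mathcal E\setminus B$.

*Step 1: counting by bases.* Let $D$ be a candidate, and let $B\subseteq D$ be the support of the solution of $\mathrm{CP}(D,w^0)$. Then $B$ is a basis, and it has the same slacks as $D$ by Proposition 1(c). An edge outside $D$ has $s_{im}(B)\ge-\delta$. An edge of $D\setminus B$ has $0\le s_{im}(B)\le\delta$.

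The number of candidates with a given $B$ is therefore at most
$$\chi_B\prod\Big(\mathbf 1[s_{im}(B)\ge-\delta]+\mathbf 1[0\le s_{im}(B)\le\delta]\Big)=\chi_B\prod\Big(\mathbf 1[s_{im}(B)\ge0]+\mathbf 1[|s_{im}(B)|\le\delta]\Big).$$
By independence, the number $X$ of candidates satisfies
$$\mathbb E X\le\sum_B\mathbb E\Big[\chi_B\prod\big(F^B_{im}+G^B_{im}\big)\Big].\tag{4}$$

*Step 2: a thinned market.* Form $S$ by keeping each edge with probability $p\in(0,1)$, independently of everything else. By Proposition 1(c), the solution of $\mathrm{CP}(S,w^0)$ has support $B$ exactly when three conditions hold:

- $B$ is a basis;
- $B\subseteq S$;
- each edge outside $B$ either has $s_{im}(B)\ge0$ or is absent from $S$.

Almost surely, exactly one $B$ qualifies. Hence
$$1=\sum_Bp^{|B|}\,\mathbb E\Big[\chi_B\prod\big(F^B_{im}+(1-p)(1-F^B_{im})\big)\Big].\tag{5}$$

*Step 3: comparison.* Put $T(t)=\Pr[a_{im}>t]+1/\nu$. By A3, $\log T$ is $(1/\sigma)$-Lipschitz. So, for every real $g$,
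$$T(g-\delta)-T(g+\delta)\le\gamma\,T(g),\qquad \gamma=2\sinh(\delta/\sigma)<1.$$
With $\mu=\gamma/\nu$, this gives $G^B_{im}\le\gamma(1-F^B_{im})+\mu$.

Choose $p=(1-\gamma)/(1+\mu)$. Then
$$F^B_{im}+G^B_{im}\le(1+\mu)\big(F^B_{im}+(1-p)(1-F^B_{im})\big).$$
Each term of (4) is thus at most the corresponding term of (5) multiplied by
$$(1+\mu)^{|\mathcal E|-|B|}p^{-|B|}=(1+\mu)^{|\mathcal E|}(1-\gamma)^{-|B|}\le\exp\big(n[\gamma-\log(1-\gamma)]\big).$$
Here we used $|\mathcal E|/\nu\le n$ and $|B|\le n$.

As a function of $\delta/\sigma\in[0,1/5]$, the bracket is convex. It vanishes at $0$ and is below $0.92$ at $1/5$. It is therefore at most $5\delta/\sigma$. Summing over $B$ and using (5) completes the proof. $\square$

### Proof of Proposition 4

For $z\in C$, A2 gives $\|\log w(z)-\log w_C\|_\infty\le\ell/(2J)$. By (2), $\eta\ell/J\le\delta$. By Corollary 1, every matrix optimal at $w(z)$ is a $\delta$-candidate at $w_C$.

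Since $k\le n$, we have $\delta\le\sigma/5$. Proposition 3 bounds the expected number of candidates in each cell by $e^k$. Sum over the $J^k$ cells. The last statement is Proposition 1(d). $\square$

### Proof of Proposition 5

*Completeness.* Let
$$\Gamma(z)=\{(C,D): z\in C,\ D\text{ optimal at }w(z)\}.$$
By the previous proof, all these pairs are admissible. The cells containing $z$ are connected through shared facets. The optimal matrices are all the sets between the support and the zero-slack forest, so they are connected by single changes. Thus $\Gamma(z)$ lies in one component of the graph of admissible pairs.

Let $z'$ be sufficiently close to $z$. By continuity, positive quantities and positive slacks at $z$ remain positive at $z'$. Also, every cell containing $z'$ contains $z$. Hence $\emptyset\ne\Gamma(z')\subseteq\Gamma(z)$.

The component containing $\Gamma(z)$ is therefore locally constant in $z$, and so constant on the cube. It contains $(C_0,D_0)$, and the algorithm explores all of it.

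*Cost.* Only admissible pairs are stored, so Proposition 3 gives the bound $e^k$. A pair has at most $NM+2k$ neighbors. It remains to solve $\mathrm{CP}(D,w_C)$ for a forest $D$.

On one tree, use the exchange rates and put $\acute x_i=\sum_mr_mx_{im}$. By the max-flow min-cut theorem, the feasible vectors $\acute x$ form a polymatroid. The rank of a set of agents is the total of $r_mw_m$ over the categories adjacent to it. The objective is $\sum_iQ_i(c_i\acute x_i)$.

The decomposition algorithm (Fujishige, 1980; Groenevelt, 1991) maximizes an increasing separable concave function over a polymatroid on $h$ elements in at most $2h-1$ rounds. Each round solves one problem with a single sum constraint, and finds a maximal vector below that solution in a minor of the polymatroid. Here these two tasks are a single-category problem and a maximum flow. All the trees together need at most $2N$ rounds. The candidate test then compares ratios of marginal values with $e^{\pm\delta}$. $\square$

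### Proof of Corollary 2

For $y\ge L$, replace $Q_i'(y)$ by $V_ie^{-L}(y/L)^{-L}$. The new valuations satisfy A1 with $\eta=L$. If the original optimum has all $y_i\le L$, Proposition 1(a) shows that it is also optimal for the new valuations, with the same slacks. So Proposition 4 bounds the number of matrices.

Suppose $D$ is optimal at $w$. On each tree, $c_iV_ie^{-y_i}$ has a common value $\lambda$, so $y_i=\log(c_iV_i)-\log\lambda$. The equation $\sum_iy_i/c_i=\sum_mr_mw_m$ makes $\log\lambda$ affine in $w$. The tree equations then make $x^*$ affine in $w$. $\square$

### Proof of Proposition 6

By Proposition 2 with $\rho=0$, all log prices in every constrained problem are nonincreasing along the path. The part of the path in the statement is therefore an interval $I$.

An edge that is the only edge at its category is always used. For any other edge $im$, let $g(t)=\pi_m-b_i$ in $\mathrm{CP}(\mathcal E\setminus\{im\},w(t))$. This function is continuous and does not depend on $a_{im}$. By Proposition 1(c), the edge is unused in (P) exactly when $a_{im}\le g(t)$. Its status can change only where $g(t)=a_{im}$, and there the two problems have the same prices.

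Define $I'$ in the same way as $I$, but for the problem without $im$. It does not depend on $a_{im}$, and it contains every root of $g(t)=a_{im}$ that lies in $I$. On $I'$, both $b_i$ and $\pi_m$ are monotone and move by at most $L$. So $g$ has total variation at most $2L$ there.

By Banach (1925), the total variation of a continuous function is the integral over $a$ of the number of solutions of $g(t)=a$. The expected number of roots in $I'$ is thus at most $2\phi L$.

Sum over the edges. The support is constant between consecutive roots. By continuity, it remains an optimal matrix at the endpoints. $\square$

### Proof of Propositions 7 and 8

Say that two contingencies *conflict* if some edge carries a positive quantity in one and has positive slack in the other. No matrix is optimal in both.

Fix a valuation $q$ with $q'(0)=1$ and $q'(y)\to0$ as $y\to\infty$. An agent of *size* $\epsilon$ has valuation $V\epsilon\,q(y/\epsilon)$. A category of size $\epsilon$ has fixed supply $\epsilon$.

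*Step 1: small additions.* Let the log coefficients and one supply parameter range over a compact set. Add an agent or a category of size $\epsilon$, adjacent to some existing nodes, its *parents*. We claim that, uniformly as $\epsilon\to0$, the new edges carry $O(\epsilon)$ and the old log prices converge to their former values.

The quantity bound is clear for a new category. For a new agent, the old agents' bids bound the old category prices away from zero. If the new agent buys anything, $q'(y/\epsilon)$ is thus bounded away from zero, so $y=O(\epsilon)$.

Now take any sequence with $\epsilon\to0$ along which the data and the allocations converge. The limit allocation satisfies Proposition 1(a) in the old market, where $y$ is unique. This gives convergence of the $b_i$. It also gives convergence of each $\pi_m$, since some old agent eventually receives category $m$. The former prices are continuous in the data by the same argument, so compactness makes the convergence uniform.

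When a new agent is added, first choose $V$ so that $\log V$ exceeds every parent's value of $\pi_m-a_{im}$ by at least $2$. Then choose $\epsilon$ small. The agent's quantity is then bounded away from zero on the compact set. At the time of addition, a new category $m$ or a new agent $i$ satisfies
$$\pi_m=\max_{\text{parents }j}(b_j+a_{jm}),\qquad b_i=\min_{\text{parents }m}(\pi_m-a_{im}),\tag{6}$$
respectively. By choosing the sizes successively small enough, we obtain a final market with the following properties, uniformly on the compact set.

- (i) Every equation (6) holds, and the initial log prices are preserved, up to any prescribed error.
- (ii) Every agent receives something, and every added node trades a positive quantity with some parent.

For (ii), note that a node's total quantity stays bounded away from zero, while its edges to later nodes carry arbitrarily little.

*Step 2: the market.* Each $a_{im}$ is a nominal value plus a shock. Nominal values are zero unless stated otherwise.

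Start with two *anchor* agents with valuation $q$, each desiring its own category. One of these categories has variable supply. Bound the two shocks by $\sigma$ in absolute value.

Next add stages $s=r,r-1,\dots,1$. The input of stage $s$ is a pair of categories $m,m'$ with gap $\Delta_s=\pi_m-\pi_{m'}$. The first input is the anchor pair. The stage adds:

- an agent $i$ with parents $m$ and $m'$;
- agents $j$ and $j'$ with the single parents $m$ and $m'$, respectively;
- a category $\hat m$ with parents $j$ and $j'$;
- a category $\hat m'$ with parent $i$ and nominal log coefficient $t_s$.

The pair $\hat m,\hat m'$ is the next input. Bound the stage's seven shocks by $\zeta_s=(s+3)\sigma$.

By (6), $\pi_{\hat m}$ is within $2\zeta_s$ of $\max(\pi_m,\pi_{m'})$, and $\pi_{\hat m'}$ is within $2\zeta_s$ of $\min(\pi_m,\pi_{m'})+t_s$, apart from the errors in (i). So we can arrange that
$$\big|\Delta_{s-1}-(|\Delta_s|-t_s)\big|\le5\zeta_s.\tag{7}$$
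Set
$$A_0=5\sigma,\qquad t_s=A_{s-1}+8\zeta_s,\qquad A_s=2A_{s-1}+13\zeta_s.$$
Since $\sum_{s\ge1}(s+3)2^{-s}=5$, we have $A_r\le70\sigma2^r$.

Finally, we may add $R$ *readers*, in either of two ways. The first is to add $R$ agents whose parents are the last pair of categories, and to put $\Delta=\Delta_0$. The second is to add two agents $j,j'$ as above, with shocks bounded by $\sigma$, and then $R$ categories with parents $j,j'$. In that case put $\Delta=b_j-b_{j'}$. Either way, we can arrange that $|\Delta-\Delta_0|\le3\sigma$. Bound the readers' shocks by $\sigma\log(4R)$.

The bounds on the shocks define the compact set in Step 1. The sizes and valuations thus depend on those bounds, and not on the realized shocks.

*Step 3: counting conflicts.* Each reader has a threshold, equal to the difference of its two shocks. When $\Delta$ is above the threshold, one of the reader's edges has positive slack and the other is used. Below the threshold, the roles are reversed. Let $R'$ be the number of distinct thresholds in $(-2\sigma,2\sigma)$.

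We claim that any interval of supplies on which $\Delta_s$ takes both values $\pm A_s$ contains $2^s(R'+1)$ pairwise conflicting contingencies.

For $s=0$, the continuous function $\Delta$ takes every value in $[-2\sigma,2\sigma]$. Choose one contingency for each of the $R'+1$ open intervals cut out by the thresholds.

For $s\ge1$, continuity gives a subinterval on which $\Delta_s\ge3\zeta_s$ and $\Delta_s$ takes the values $3\zeta_s$ and $A_s$. There is another subinterval with the signs reversed. By (7), on each of them $\Delta_{s-1}$ takes a value at most $-A_{s-1}$ and a value at least $A_{s-1}$. So the induction hypothesis applies to both.

On the first subinterval, the stage's edge $im$ has positive slack, so $im'$ is used by (ii). On the second, $im'$ has positive slack. Contingencies from different subintervals therefore conflict, and the claim follows.

By (i), the claim applies with $s=r$ whenever the gap in the initial two-agent market reaches both $71\sigma2^r$ and $-71\sigma2^r$.

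*Step 4: Proposition 7.* Take $q(y)=1-e^{-y}$ and no readers. Give the second anchor category supply $(w^-+w^+)/2$. Without shocks, the initial gap ranges between $\pm(w^+-w^-)/2$. So the condition of Step 3 holds for all sufficiently small $\sigma$.

Choose any generic coefficients within the bounds. The market has $3r+2$ CARA agents and $2r+2$ categories, and it has $2^r$ pairwise conflicting contingencies.

*Step 5: Proposition 8.* Take $q'(y)=(1+y)^{-\eta}$, so that every agent satisfies A1. Let the variable supply be $e^{\ell z}$ for $z\in[0,1]$. Its nominal log price, $-\eta\log(1+e^{\ell z})$, ranges over an interval of length at least $\eta\ell/2$. Choose the second anchor's supply so that its nominal log price is the midpoint of that interval.

An anchor shock changes a log price by at most $(1+\eta)\sigma$. The initial gap therefore reaches, with both signs, the magnitude
$$\frac{\eta\ell}{4}-2(1+\eta)\sigma\ \ge\ \eta\ell\Big(\frac14-\frac4{560}\Big).$$
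This exceeds $71\sigma2^r$ for $r=\lfloor\log_2(H/560)\rfloor\ge0$.

Use $R=\lfloor\max(N,M)/(2k)\rfloor\ge n/(8k)$ readers. They are agents if $N\ge M$, and categories otherwise. Apart from the readers, each side of the market has at most $3r+4\le\min(N,M)/(2k)$ nodes. Hence $k$ disjoint copies fit within $N$ agents and $M$ categories.

A Laplace shock of scale $\sigma$ exceeds $t\sigma$ in absolute value with probability $e^{-t}$. All the bounds in one copy hold with probability at least
$$(1-e^{-1})^4\Big(1-7\sum_{s\ge1}e^{-s-3}\Big)\cdot\frac12>\frac1{20}.$$
Conditional on this event, each reader has both shocks below $\sigma$ in absolute value with probability at least $(1-e^{-1})^2>1/3$. The thresholds are almost surely distinct. One copy therefore has, in expectation, at least $2^rR/60\ge c_0nH/k$ pairwise conflicting contingencies.

Take $k$ disjoint copies with independent shocks, and let factor $z_j$ drive copy $j$. Then A2 holds. A product of pairwise conflicting sets is pairwise conflicting, and by independence the expected sizes multiply. This gives $(c_0nH/k)^k$. $\square$
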